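\documentclass[10pt,twocolumn]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}

\begin{document}

\title{Exact Blind Signal Classification in Expected Polynomial Time\\
for Any Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an algorithm that divides $N$ scalar samples into $J$
classes with the largest possible classification gain. Ma showed that
randomly rounding an optimum of a continuous relaxation incurs a loss
that vanishes as $N$ grows. The relaxation is not convex, and no bound
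was given on the time needed to solve it. We remove both the loss and
the need for a global solver. Each class is required to hold at least
$m\geq 2$ samples, since a single-sample class makes the gain
infinite. Our algorithm always returns an exact global optimum of both
the integer problem and its relaxation. For a signal generated by
Gaussian sources, it uses $O(\kappa J^6N^{12})$ operations in
expectation, where $\kappa$ is the dynamic range of the sources. No
separation or balance of the sources is assumed, and the bound extends
to arbitrary signals under small random perturbations. In earlier
exact methods the exponent of $N$ grows with $J$. The main step is an
isolation theorem for this nonlinear objective: the two best nested
classifications are within $\eps$ of each other with probability
$O(\kappa N^5\eps\ln^2(2/\eps))$. The dependence on $\eps$ is optimal
up to the logarithmic factor.
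\end{abstract}

\section{Introduction}
\label{sec_intro}

The statistics of an image or an audio recording change from one part
of the signal to another. A coder can exploit this by sorting the
samples into classes and fitting a model to each class. The resulting
reduction in distortion is the \emph{classification gain}. Ma
\cite{ma09} proposed to classify a signal blindly by maximizing this
gain. His method relaxes the $0$-$1$ memberships to fractions, solves
the relaxed problem, and rounds at random. His main theorem
\cite[Theorem 5.3]{ma09} bounds the probability that rounding moves
the class statistics by more than a given tolerance, and he concludes
that the optimality loss vanishes asymptotically. That conclusion
needs a global optimum of a non-convex program. A local optimum can be
worse by an unbounded factor.

In this paper, we show that in Ma's signal model the optimal
classification can be found exactly, in expected time polynomial in
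both the number $N$ of samples and the number $J$ of classes. The
algorithm solves a discretized problem at increasing precision, until
it can certify that its answer is optimal for the original problem.
Most of the work goes into proving that this happens early.

In data compression, classification for adaptive coding goes back to
Chen and Smith \cite{chen77}, and the classification gain was studied
by Joshi et al.\ \cite{joshi97}. A distributed method for large data
sets appears in \cite{ma10}. Tabor and Spurek \cite{tabor14} derived
the objective of \cite{ma09} from cross-entropy, and optimized it by
local search.

In pattern recognition, the same objective is the Gaussian
classification likelihood \cite{symons81}. The CEM and $k$-MLE
algorithms \cite{celeux92,nielsen12} find local optima. Bl\"omer,
Brauer and Bujna \cite{blomer16} gave approximation algorithms for
restricted instances, with running times exponential in $J$. Nielsen
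and Nock \cite{nielsen14} found the best partition of scalar data into
\emph{intervals} by dynamic programming. They pointed out that this
may miss the optimum for Gaussians with unequal variances, where a
narrow class can lie inside a wide one. The closest exact methods come
from the theory of optimal partitions. Boros and Hwang \cite{boros96}
gave conditions under which an optimal partition is \emph{nested}.
Hwang, Onn and Rothblum \cite{hwang99} maximized convex functions of
class sums in polynomial time, for a fixed dimension and a fixed
number of classes. Enumerating nested partitions solves our problem in
time $N^{O(J)}$. We know of no earlier exact algorithm that is
polynomial in $N$ and $J$, even on average.

Our strategy of raising the precision until the winner is isolated is
due to Beier and V\"ocking \cite{beier06}. It builds on the isolation
lemma \cite{mvv87} and on smoothed analysis \cite{spielman04}, and
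R\"oglin and Teng \cite{roglin09} strengthened it to give expected
polynomial time. Those results concern linear objectives with an
independent random coefficient for each binary variable. They do not
apply here, because exponentially many class costs are nonlinear
functions of the same $N$ samples. The smoothed analysis of the
$k$-means method \cite{arthur09} does treat random samples, but it
bounds the time to reach a local optimum. Our new ingredient is a
deterministic lemma, which says that the costs of two different
near-optimal nested classifications have well-separated gradients with
respect to the samples.

\emph{Our contribution:} We prove an isolation theorem for the
classification gain (Theorem \ref{thm_gap}). From it we obtain an
algorithm with zero optimality loss for every $N$ and polynomial
expected running time for every $J$ (Theorem \ref{thm_main}). We also
show that the failure probability in Ma's theorem is zero, even at
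zero tolerance, once degenerate classes are excluded (Theorem
\ref{thm_relax}). Thus our algorithm solves the non-convex relaxation
globally as well.

\emph{Organization of the paper:} Section \ref{sec_model} describes
the signals, and Section \ref{sec_gain} the objective. Section
\ref{sec_alg} gives the algorithm, which is analyzed in Section
\ref{sec_analysis}. Section \ref{sec_num} works through examples, and
Section \ref{sec_concl} concludes.

\section{Signal Model}
\label{sec_model}

In the model of \cite{ma09}, the real samples $x_1,\ldots,x_N$ are
independent, and each comes from one of $J$ unknown Gaussian sources.
Our analysis uses only the following property.

\begin{definition}
Let $\kappa\geq1$. A random signal is \emph{$\kappa$-regular} if there
are constants $c$ and $R>0$ such that, for every $n$,
\begin{itemize}
\item $\EE\exp(|x_n-c|/R)\leq 2$, and
\item given all the other samples, $x_n$ has a conditional density
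bounded by $\kappa/R$.
\end{itemize}
\end{definition}

Suppose that the means of the Gaussian sources differ by at most $d$,
and that their standard deviations lie in $[s_{\min},s_{\max}]$. Then,
for any assignment of samples to sources, the signal is
$\kappa$-regular with
\begin{align}
\kappa=\frac{d+s_{\max}}{s_{\min}}. \label{eq_kappa}
\end{align}
To see this, let $c$ be one of the means and let $R=2(d+s_{\max})$.
Then $|x_n-c|/R$ is at most a fixed convex combination of $1/2$ and
$|Z|/2$, with $Z$ standard normal. Both $e^{1/2}$ and $\EE e^{|Z|/2}$
are less than $2$, which gives the first condition. Every source
density is at most $1/(2s_{\min})=\kappa/R$, which gives the second.

The definition also admits dependent and non-Gaussian samples, and it
contains the setting of smoothed analysis. For example, take any
signal with values in $[0,1]$, and add independent noise uniform on
$[0,s]$, where $s\leq1$. The result is $(2/s)$-regular.

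The algorithm is not told $c$, $R$ or $\kappa$. The samples of a
regular signal are distinct with probability one, and we assume
distinct samples throughout. Running times count arithmetic
operations, comparisons, and evaluations of $\exp$ and $\ln$ on real
numbers.

\section{Classification Gain}
\label{sec_gain}

Suppose that class $i$ holds a fraction $p_i$ of the samples and has
empirical variance $\sigma_i^2$. Let $\sigma_x^2$ be the variance of
the whole signal, and let $H$ be the entropy in bits. The gain used in
\cite{ma09} is
\begin{align}
G=\frac{\sigma_x^2}{2^{2H(p_1,\ldots,p_J)}\prod_{i=1}^J(\sigma_i^2)^{p_i}}.
\end{align}
A class with one sample makes the denominator zero whatever the signal
is, so the maximization is meaningful only under some restriction.
As in \cite{blomer16,tabor14}, we impose a minimum class size. Fix any
integer $m\geq2$ with $mJ\leq N$. A \emph{scheme} is a partition of
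$\{1,\ldots,N\}$ into $J$ classes with at least $m$ elements each. The
choice $m=2$ excludes only the degenerate partitions.

For a class $S$, let $\mu_S$ and $v_S$ be the empirical mean and
variance of its samples. Its \emph{width} $w_S$ is its largest sample
minus its smallest. Then
\begin{align}
\frac{w_S^2}{2N}\leq v_S\leq\frac{w_S^2}{4}, \label{eq_width}
\end{align}
where the lower bound comes from the two extreme samples. Put
$\eta(k)=2k\ln(N/k)$ for $k\geq m$, and $\eta(k)=\infty$ for $k<m$.
The \emph{cost} of a scheme $P$ is
\begin{align}
F(P)=\sum_{S\in P}\big(|S|\ln v_S+\eta(|S|)\big). \label{eq_cost}
\end{align}
Since $G=\sigma_x^2e^{-F/N}$, maximizing the gain is the same as
minimizing the cost. We write $F^\ast$ and $G^\ast$ for the optimal
values.

We will use the standard likelihood form of the cost. For $v>0$, let
\begin{align}
q_{\mu,v}(x)=\ln v+\frac{(x-\mu)^2}{v}-1 .
\end{align}
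With $\rho=\ln(v/v_S)$, expanding the square gives
\begin{align}
\frac{1}{|S|}\sum_{n\in S}q_{\mu,v}(x_n)
&=\ln v_S+\frac{(\mu-\mu_S)^2}{v}\nonumber\\
&\quad+(e^{-\rho}-1+\rho). \label{eq_excess}
\end{align}
The last two terms are nonnegative and vanish at $(\mu_S,v_S)$. Hence
\begin{align}
|S|\ln v_S=\min_{\mu,v}\sum_{n\in S}q_{\mu,v}(x_n). \label{eq_var}
\end{align}
The same identities hold for weighted samples.

\section{Classification Algorithm}
\label{sec_alg}

After taking logarithms and adding the size constraint, the relaxed
problem of \cite{ma09} becomes
\begin{align}
&\mbox{(Relaxation)}\quad
\min\ \sum_{i=1}^J\big(k_i\ln v_i+\eta(k_i)\big)\\
&\mbox{subject to}\nonumber\\
&k_i=\sum_{n}a_{ni}\geq m,\qquad
\mu_i=\frac1{k_i}\sum_na_{ni}x_n,\\
&v_i=\frac1{k_i}\sum_na_{ni}(x_n-\mu_i)^2,\\
&\sum_ia_{ni}=1,\qquad 0\leq a_{ni}\leq1 .
\end{align}
Problem (Integer) adds the constraint $a_{ni}\in\{0,1\}$, and is the
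minimization of $F$ over schemes. We solve both problems by searching
the following family.

\begin{definition}
A partition is \emph{nested} if there are no samples
$x_a<x_b<x_{a'}<x_{b'}$ with $a,a'$ in one class and $b,b'$ in
another.
\end{definition}

Unless stated otherwise, we number the samples so that
$x_1<\cdots<x_N$. The \emph{ends} of a class are its first element $l$
and its last element $r$, and its \emph{span} is
$[l,r]=\{l,\ldots,r\}$. In a nested partition, a class $T\neq S$ that
meets the span of $S$ lies entirely between two consecutive elements
of $S$. So each span is a union of classes, and each sample belongs to
the class with the shortest span containing it. In particular, a
nested scheme is determined by its $J$ spans. By trying all lists of
spans, we can find the best nested scheme in $O(JN\cdot N^{2J})$
operations.

To avoid this enumeration, we discretize the parameters in
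\eqref{eq_var}. Let $0<\eps\leq1$ and $\delta=\sqrt{\eps/(2N)}$. For
$l<r$, let $\Theta(l,r)$ be the set of pairs $\theta=(\mu,v)$ with
\begin{align}
&v=(x_r-x_l)^2e^{-i\delta},\quad 0\leq i\leq\delta^{-1}\ln(2N),\\
&\mu=x_l+j\delta\sqrt v\leq x_r,\quad j\geq0,
\end{align}
where $i$ and $j$ are integers. The \emph{grid cost} of a class $S$
with span $[l,r]$ is
\begin{align}
\eta(|S|)+\min_{\theta\in\Theta(l,r)}\sum_{n\in S}q_\theta(x_n),
\end{align}
and it is infinite for a single sample. Let $\hat F(P)$ be the sum of
the grid costs of the classes of $P$.

We minimize $\hat F$ over nested schemes by an interval dynamic
program of the kind used in context-free parsing. It has three tables.
\begin{itemize}
\item $A(l,r,j)$ is the least grid cost of a nested partition of
$[l,r]$ into $j$ classes. For an empty interval, it is $0$ if $j=0$
and $\infty$ otherwise.
\item $B(l,r,j)$, for $l<r$, is the same minimum with $l$ and $r$
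required to be in one class.
\item For fixed $l$, $r$ and $\theta\in\Theta(l,r)$, the entry
$C_\theta(t,k,j)$ concerns nested partitions of $[l,t]$, $t\leq r$,
with one class of size $k$ containing $l$ and $t$, and $j$ other
classes. It is the least value of the sum of $q_\theta(x_n)$ over the
first class plus the grid costs of the others.
\end{itemize}
We start from $C_\theta(l,1,0)=q_\theta(x_l)$, with all other entries
at $t=l$ and all entries at $k=0$ infinite. Then
\begin{align}
C_\theta(t,k,j)&=q_\theta(x_t)+
\min_{\substack{l\leq s<t\\0\leq i\leq j}}
\big\{C_\theta(s,k-1,j-i)\nonumber\\
&\hspace{0.75in}+A(s+1,t-1,i)\big\},\label{eq_C}\\
B(l,r,j)&=\min_{\theta,k}\big\{C_\theta(r,k,j-1)+\eta(k)\big\},\\
A(l,r,j)&=\min_{\substack{l<t\leq r\\1\leq i\leq j}}
\big\{B(l,t,i)\nonumber\\
&\hspace{0.75in}+A(t+1,r,j-i)\big\}.\label{eq_A}
\end{align}
An empty minimum is $\infty$. In \eqref{eq_C}, $s$ is the element
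before $t$ in its class, and the samples between them form whole
classes. In \eqref{eq_A}, $t$ is the last element of the class of $l$.
We fill the tables in order of increasing $r-l$. Backtracking from
$A(1,N,J)$ gives a minimizer $\hat P$. We call this computation one
\emph{pass}.

We also need the least grid cost $\hat F_2$ of a nested scheme other
than $\hat P$, with $\hat F_2=\infty$ if there is none. Every such
scheme lacks one of the $J$ spans of $\hat P$. A span $[l,r]$ can be
forbidden by setting $B(l,r,\cdot)=\infty$. So, in the manner of
Lawler \cite{lawler72}, $J$ further passes give $\hat F_2$. Algorithm
\ref{alg_main} is the complete procedure.

\begin{algorithm}
\caption{Exact blind classification}
\label{alg_main}
\begin{algorithmic}
\Procedure{classify}{$x_1,\ldots,x_N,J,m$}
\State sort the samples; $K\gets\lceil2J\log_2N\rceil$
\For{$i\gets0,K$}
\State $\eps\gets2^{-i}$
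\State compute $\hat P$ and $\hat F_2$ by $J+1$ passes
\If{$\hat F_2\geq\hat F(\hat P)+\eps$}
\State \textbf{return} $\hat P$
\EndIf
\EndFor
\State enumerate all nested schemes
\State \textbf{return} one with the least cost $F$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}
\label{sec_analysis}

We first show that the search covers the optimum and that the grid is
accurate. We then prove the isolation theorem and deduce the running
time. Finally, we return to the relaxation.

For a class $S$, define the affine function
\begin{align}
\ell_S(x)=\frac{x-\mu_S}{v_S}.
\end{align}
The derivative of $q_S=q_{\mu_S,v_S}$ is $2\ell_S$. The nestedness
statement in the next lemma is of the type proved in \cite{boros96}.
We will also need its quantitative part.

\begin{lemma}
\label{lem_swap}
Let $S$ and $T$ be different classes of a scheme. Exchanging a sample
of value $y$ in $S$ with a sample of value $z$ in $T$ changes the cost
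by at most
\begin{align}
2\int_y^z(\ell_S-\ell_T)\,dx-\frac{4(z-y)^2}{Nw_S^2}.
\label{eq_swap}
\end{align}
Every optimal scheme is nested.
\end{lemma}
\begin{proof}
Let $S'$ and $T'$ be the new classes. The sizes do not change, and
$\mu_{S'}=\mu_S+(z-y)/|S|$. By \eqref{eq_var} and \eqref{eq_excess},
\begin{align*}
|S|\ln v_{S'}&\leq\sum_{n\in S'}q_{\mu_{S'},v_S}(x_n)\\
&=\sum_{n\in S'}q_S(x_n)-\frac{(z-y)^2}{|S|v_S}\\
&=|S|\ln v_S+q_S(z)-q_S(y)-\frac{(z-y)^2}{|S|v_S}.
\end{align*}
Also $|T|\ln v_{T'}\leq|T|\ln v_T+q_T(y)-q_T(z)$ by \eqref{eq_var}.
Adding these inequalities and using $|S|v_S\leq Nw_S^2/4$ gives
\eqref{eq_swap}.

In an optimal scheme, the integral in \eqref{eq_swap} is therefore
positive for all such $y$ and $z$. Suppose that $y<z<y'<z'$, with
$y,y'$ from $S$ and $z,z'$ from $T$. Then $\ell_S-\ell_T$ has a
positive integral on $[y,z]$, a negative one on $[z,y']$, and a
positive one on $[y',z']$. This is impossible for an affine function.
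\end{proof}

\begin{lemma}
\label{lem_grid}
Every scheme $P$ satisfies
\begin{align}
F(P)\leq\hat F(P)\leq F(P)+\eps .
\end{align}
One pass takes $O(J^2N^{6.5}/\eps)$ operations.
\end{lemma}
\begin{proof}
The first inequality follows from \eqref{eq_var}. By \eqref{eq_width},
the grid of a class $S$ contains a pair with
$0\leq\rho=\ln(v/v_S)\leq\delta$ and $|\mu-\mu_S|\leq\delta\sqrt v$.
For $\rho\geq0$ we have $e^{-\rho}-1+\rho\leq\rho^2/2$. So by
\eqref{eq_excess}, the grid adds at most $2\delta^2|S|=\eps|S|/N$ to
the cost of $S$. Summing over the classes gives the second inequality.

The grid has at most $2e^{i\delta/2}/\delta$ means for its $i$th
variance. Summing this geometric series gives
\begin{align*}
|\Theta(l,r)|=O(\sqrt N/\delta^2)=O(N^{1.5}/\eps).
\end{align*}
There are $O(N^2)$ pairs $(l,r)$. Each table $C_\theta$ has $O(N^2J)$
entries, and each entry takes $O(NJ)$ operations. This work dominates
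the pass.
\end{proof}

\begin{definition}
The \emph{score} of sample $n$ in a scheme $P$ is $g_n^P=\ell_S(x_n)$,
where $S$ is the class of $n$.
\end{definition}

The score is half the derivative of $F(P)$ with respect to $x_n$. The
next lemma shows that the spans of a nested scheme are visible in the
partial sums of its scores.

\begin{lemma}
\label{lem_sums}
Let $P$ be a nested scheme, and let $S\in P$ have span $[a,b]$. Then
\begin{align}
\sum_{n=a}^bg_n^P=0,\qquad
\sum_{n=a}^tg_n^P\leq-\frac1{w_S}\quad(a\leq t<b).
\end{align}
In particular, $\sum_{n=t}^bg_n^P\geq0$ for $a\leq t\leq b$.
\end{lemma}
\begin{proof}
Within any class, the scores increase and sum to zero. So every
initial part of a class has a nonpositive sum. The span $[a,b]$ is a
union of classes, which proves the equality. For the inequality, it is
enough to bound the contribution of $S$ itself.

If all elements of $S$ up to $t$ have nonpositive scores, this
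contribution is at most $g_a^P$. Otherwise all later elements of $S$
have positive scores, and the contribution is at most $-g_b^P$.
Averaging $(x_n-x_a)(x_b-x_n)\geq0$ over $S$ gives the Bhatia--Davis
inequality \cite{bhatia00},
\begin{align*}
v_S\leq(\mu_S-x_a)(x_b-\mu_S).
\end{align*}
Hence $-g_a^P\geq1/(x_b-\mu_S)\geq1/w_S$, and in the same way
$g_b^P\geq1/w_S$.
\end{proof}

We now prove the key lemma. Its bound scales with the narrowest class
on which two schemes disagree. This is what will make the isolation
bound nearly linear in $\eps$, even though samples can be very close
together.

\begin{lemma}[Separation of scores]
\label{lem_sep}
Let $P\neq Q$ be nested schemes, both of cost at most $F^\ast+1/N$.
Let $w$ be the least width of a class that belongs to exactly one of
them. Then
\begin{align}
\Delta:=\sum_{n=1}^N|g_n^P-g_n^Q|>\frac1{2Nw}.
\end{align}
\end{lemma}
\begin{proof}
Suppose that $\Delta\leq1/(2Nw)$. We will find two classes of one
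scheme with almost the same function $\ell$, and then improve that
scheme by an exchange.

\emph{Step 1: if a class $U$ of either scheme has $\Delta<1/w_U$, then
its two ends lie in one class of the other scheme.}
Say that $U\in Q$ has span $[a,b]$. Let $S\in P$ contain $a$, and let
$b'$ be the last element of $S$. If $b'<b$, then Lemma \ref{lem_sums}
gives
\begin{align*}
\sum_{n=a}^{b'}g_n^P\geq0,\qquad
\sum_{n=a}^{b'}g_n^Q\leq-\frac1{w_U},
\end{align*}
contrary to $\Delta<1/w_U$. So $b$ is in the span of $S$. By the
mirror argument, $a$ is in the span of the class $S'\in P$ that
contains $b$. If $S\neq S'$, each would lie strictly inside the span
of the other. Hence $S=S'$.

\emph{Step 2: a wider class of the other scheme.}
By symmetry, we may take a class $U\in Q\setminus P$ of width $w$. Let
$[a,b]$ be its span. By Step 1, some $S\in P$ contains $a$ and $b$. We
claim that the span of $S$ is strictly larger than $[a,b]$.

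Suppose that the spans are equal. An element of $[a,b]\setminus S$
lies in a class of $P$ of width less than $w$. By the choice of $w$,
that class also belongs to $Q$, so the element is not in $U$. In the
same way, an element of $[a,b]\setminus U$ is not in $S$. Thus $S=U$,
contrary to $U\notin P$. This proves the claim.

\emph{Step 3: a second class of $Q$.}
The affine function $\psi=\ell_U-\ell_S$ satisfies
\begin{align}
|\psi(x_a)|+|\psi(x_b)|\leq\Delta. \label{eq_psi}
\end{align}
Its slope therefore obeys $|1/v_U-1/v_S|\leq\Delta/w\leq1/w^2$. By
\eqref{eq_width}, $1/v_U\geq4/w^2$, so $v_S\leq w^2/3$ and
$w_S^2\leq2Nv_S\leq Nw^2$. It follows that $\Delta w_S<1$. By Step 1,
both ends of $S$ lie in one class $T\in Q$. At least one of these ends
is outside $[a,b]$, so $T\neq U$. Moreover,
$|\ell_S-\ell_T|\leq\Delta$ at the two extreme samples of $S$, and
hence everywhere between them.

\emph{Step 4: an improving exchange.}
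Let $z$ be the value of an end of $S$ outside $[a,b]$. Let $y$ be
whichever of $x_a,x_b$ is farther from $z$. The segment between $y$
and $z$ has length $\lambda\geq w$. It contains $x_a$ and $x_b$, and
it lies between the extreme samples of $S$. For $x$ in this segment,
\eqref{eq_psi} gives
\begin{align*}
|\psi(x)|\leq\frac{|\psi(x_a)||x-x_b|+|\psi(x_b)||x-x_a|}{w}
\leq\frac{\Delta\lambda}{w}.
\end{align*}
So $|\ell_U-\ell_T|\leq2\Delta\lambda/w$ on the segment. In $Q$,
exchange the sample $y$ of $U$ with the sample $z$ of $T$. By Lemma
\ref{lem_swap}, the cost changes by at most
\begin{align*}
\frac{4\Delta\lambda^2}{w}-\frac{4\lambda^2}{Nw^2}
\leq-\frac{2\lambda^2}{Nw^2}\leq-\frac2N .
\end{align*}
The new scheme has cost less than $F^\ast$, a contradiction.
\end{proof}

\begin{definition}
List the nested schemes in order of nondecreasing cost, breaking ties
by a fixed rule. The \emph{gap} $\Gamma$ is the cost of the second
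minus the cost of the first. If there is only one, $\Gamma=\infty$.
\end{definition}

\begin{theorem}[Isolation]
\label{thm_gap}
For every $\kappa$-regular signal, all $J$ and $m$ as above, and
$0<\eps\leq1$,
\begin{align}
\PP(\Gamma\leq\eps)\leq1000\,\kappa N^5\eps\ln^2(2/\eps).
\end{align}
\end{theorem}
\begin{proof}
The idea is that a near tie between schemes with separated scores
forces a sharp bend in the optimal cost, viewed as a function of the
samples. After a floor is put on the variance, the total amount of
bending is bounded.

In this proof, the samples keep their original, unsorted numbering.
The statement of Lemma \ref{lem_sep} does not depend on the numbering.
We may assume $\eps\leq1/N$, since otherwise the bound exceeds one. By
translation, we may assume $c=0$. Put $L=\ln(2/\eps)\geq\ln4$ and
$M=RL$.

When $\Gamma\leq\eps$, let $P$ and $Q$ be the first two nested
schemes. By Lemma \ref{lem_swap}, $F(P)=F^\ast$ and
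$F(Q)\leq F^\ast+\eps$. Let $w$ and $\Delta$ be as in Lemma
\ref{lem_sep}. For $0<u\leq2M$, let $E_u$ be the event that
\begin{align*}
\Gamma\leq\eps,\qquad\max_n|x_n|\leq M,\qquad u\leq w<2u .
\end{align*}
We first bound $\PP(E_u)$ for a fixed $u$. Set
\begin{align}
\tau=\frac{u^2}{2N},\qquad h=4N^2u\eps .
\end{align}

\emph{Step 1: a smoothed optimal cost.}
Fix $n$ and all samples other than $x_n$. For $t\in{\mathbb R}$, let
$\Phi_n(t)$ be the least cost over \emph{all} schemes when $x_n=t$,
with one change. For the class $S$ containing $n$, the term
$|S|\ln v_S$ in \eqref{eq_cost} is replaced by
\begin{align*}
\min_{\mu\in{\mathbb R},\,v\geq\tau}\ \sum_{j\in S}q_{\mu,v}(x_j).
\end{align*}
This minimum is attained at $\mu=\mu_S$ and $v=\max(v_S,\tau)$, even
if $v_S=0$. So $\Phi_n$ is finite everywhere. By \eqref{eq_var},
$\Phi_n(x_n)\geq F^\ast$ at the actual signal.

Keep the scheme and the pair $(\mu,v)$ that are optimal at $t$, and
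move the sample to $t+\xi$. This gives, for all $\xi$,
\begin{align}
\Phi_n(t+\xi)\leq\Phi_n(t)+2g\xi+\xi^2/\tau, \label{eq_support}
\end{align}
where $g=(t-\mu_S)/v$. Since $(t-\mu_S)^2\leq Nv_S$, we have
$|g|\leq\sqrt{N/\tau}$. Applying \eqref{eq_support} along finer and
finer subdivisions of a segment shows that $\Phi_n$ is Lipschitz with
constant $2\sqrt{N/\tau}$. Define
\begin{align*}
D_n(t)=2\Phi_n(t)-\Phi_n(t+h)-\Phi_n(t-h)+\frac{2h^2}{\tau}.
\end{align*}
Adding \eqref{eq_support} for $\xi=h$ and $\xi=-h$ shows that
$D_n(t)\geq0$ for every $t$.

\emph{Step 2: $D_n$ is small on average.}
Let $\beta(t)=\Phi_n(t)-\Phi_n(t-h)$, so that
$|\beta|\leq2h\sqrt{N/\tau}$. Since
$D_n(t)=\beta(t)-\beta(t+h)+2h^2/\tau$,
\begin{align*}
\int_{-M}^MD_n
&=\int_{-M}^{-M+h}\beta-\int_M^{M+h}\beta+\frac{4Mh^2}{\tau}\\
&\leq4h^2\Big(\frac{\sqrt2N}{u}+\frac{2NM}{u^2}\Big)\\
&\leq\frac{20h^2NM}{u^2}=320MN^5\eps^2 .
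\end{align*}
The last inequality uses $u\leq2M$. Define the nonnegative random
variable
\begin{align*}
Y=\sum_{n=1}^ND_n(x_n)\,{\bf1}\{|x_n|\leq M\}.
\end{align*}
The function $D_n$ depends only on the samples other than $x_n$. Given
those samples, $x_n$ has density at most $\kappa/R$. Therefore
\begin{align}
\EE Y\leq320\,\kappa LN^6\eps^2. \label{eq_mean}
\end{align}

\emph{Step 3: $Y$ is large on $E_u$.}
We claim that on $E_u$, for every $n$,
\begin{align}
D_n(x_n)\geq2h|g_n^P-g_n^Q|-\eps . \label{eq_bend}
\end{align}
If $n$ has the same class in $P$ and $Q$, its two scores agree, and
\eqref{eq_bend} follows from $D_n\geq0$. Otherwise, both classes of
$n$ have width at least $w\geq u$. By \eqref{eq_width}, both have
variance at least $\tau$, so their own means and variances are allowed
in the definition of $\Phi_n$. Hence
\begin{align*}
\Phi_n(x_n+\xi)&\leq F(P)+2g_n^P\xi+\xi^2/\tau,\\
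\Phi_n(x_n-\xi)&\leq F(Q)-2g_n^Q\xi+\xi^2/\tau .
\end{align*}
Choose $\xi=\pm h$ with $\xi(g_n^P-g_n^Q)\leq0$, and add the two
inequalities. Since
$F(P)+F(Q)\leq2F^\ast+\eps\leq2\Phi_n(x_n)+\eps$, we obtain
\eqref{eq_bend}.

Lemma \ref{lem_sep} gives $\Delta>1/(4Nu)$ on $E_u$. Summing
\eqref{eq_bend} therefore gives $Y\geq2h\Delta-N\eps\geq N\eps$. By
\eqref{eq_mean} and Markov's inequality,
\begin{align}
\PP(E_u)\leq320\,\kappa LN^5\eps .
\end{align}

\emph{Step 4: summing over scales.}
By regularity, some $|x_n|$ exceeds $M$ with probability at most
$2Ne^{-L}=N\eps$. Some two samples are closer than $\eps R$ with
probability at most $\binom N2\,2\kappa\eps\leq\kappa N^2\eps$. If
neither happens and $\Gamma\leq\eps$, then $\eps R\leq w\leq2M$. So
$E_u$ occurs for some $u=2^i\eps R\leq2M$ with an integer $i\geq0$.
There are at most $1+\log_2(2L/\eps)\leq3L$ such values of $u$. Thus
\begin{align*}
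\PP(\Gamma\leq\eps)\leq960\,\kappa L^2N^5\eps+N\eps+\kappa N^2\eps ,
\end{align*}
which implies the theorem.
\end{proof}

The work in a round grows like $1/\eps$, while the probability of
needing the round falls almost like $\eps$. This balance gives our
main result.

\begin{theorem}[Main theorem]
\label{thm_main}
Let $J\geq1$, $m\geq2$ and $mJ\leq N$. For every signal with distinct
samples, Algorithm \ref{alg_main} returns a scheme with the maximum
classification gain $G^\ast$. For every $\kappa$-regular signal, its
expected number of operations is
\begin{align}
O(\kappa J^6N^{11.5}\ln^3N)=O(\kappa J^6N^{12}),
\end{align}
with an absolute implied constant.
\end{theorem}
\begin{proof}
Suppose that the test succeeds in some round. By Lemma \ref{lem_grid},
every nested scheme $Q\neq\hat P$ satisfies
\begin{align*}
F(Q)\geq\hat F_2-\eps\geq\hat F(\hat P)\geq F(\hat P).
\end{align*}
So $\hat P$ is a best nested scheme. The final enumeration also
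returns a best nested scheme. By Lemma \ref{lem_swap}, the output is
optimal among all schemes.

Next, the test succeeds whenever $\Gamma\geq2\eps$. Indeed, let $P$ be
the optimal scheme. Every other nested scheme $Q$ then has
\begin{align*}
\hat F(Q)\geq F(P)+2\eps\geq\hat F(P)+\eps ,
\end{align*}
so $\hat P=P$ and $\hat F_2\geq\hat F(\hat P)+\eps$. Consequently,
round $i\geq2$ is reached only if $\Gamma<2^{2-i}$. By Theorem
\ref{thm_gap}, this has probability $O(\kappa N^5i^22^{-i})$.

Round $i$ takes $O(J^3N^{6.5}2^i)$ operations by Lemma \ref{lem_grid}.
The enumeration takes $O(JN2^K)$ operations, which we charge to round
$K$. The expected total is therefore of order at most
\begin{align*}
J^3N^{6.5}\Big(1+\kappa N^5\sum_{i=2}^Ki^2\Big)
=O(\kappa J^3N^{11.5}K^3).
\end{align*}
The theorem follows because $K=O(J\ln N)$.
\end{proof}

A single pass already gives a guarantee that needs no randomness and
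does not depend on the range of the signal.

\begin{corollary}
\label{cor_worst}
For any distinct samples and $0<\eps\leq1$, a scheme with gain at
least $e^{-\eps/N}G^\ast$ can be found in $O(J^2N^{6.5}/\eps)$
operations.
\end{corollary}
\begin{proof}
An optimal scheme $P$ is nested, so Lemma \ref{lem_grid} gives
$F(\hat P)\leq\hat F(\hat P)\leq\hat F(P)\leq F^\ast+\eps$.
\end{proof}

It remains to treat the relaxation. The argument below is the
classical one for concave minimization over a transportation polytope;
compare \cite{selim84,hwang99}.

\begin{theorem}
\label{thm_relax}
Every local minimizer of (Relaxation) has all $a_{ni}\in\{0,1\}$.
Hence (Relaxation) and (Integer) have the same global minimizers, and
Algorithm \ref{alg_main} finds one.
\end{theorem}
\begin{proof}
Since $k_i\geq2$, each class gives positive weight to at least two
distinct samples. So $v_i>0$, and the objective is continuous on the
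compact feasible set. By the weighted form of \eqref{eq_var},
$k_i\ln v_i$ is a minimum of linear functions of $a$, and is thus
concave. The function $\eta$ is strictly concave on $[m,N]$.

Let $a$ be a feasible point with a fractional entry. Join sample $n$
to class $i$ whenever $0<a_{ni}<1$. No sample has degree one in this
bipartite graph. So the graph contains a cycle, or a path joining two
classes of degree one. Add $t$ and $-t$ alternately to the entries
along it. This preserves every $\sum_ia_{ni}$, and every $k_i$ except
at the ends of the path. At those ends $k_i$ is not an integer, so
$k_i>m$. The new point is therefore feasible for small $|t|$.

For a path, the term $\eta(k_i)$ of an end class is strictly concave
in $t$. For a cycle, consider a class $i$ on it. Its size is constant,
its second moment is affine in $t$, and its mean is
$\mu_i+t(x_n-x_{n'})/k_i$ with $x_n\neq x_{n'}$. So $v_i$ is strictly
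concave in $t$, and then so is $k_i\ln v_i$. In both cases the
objective is strictly concave near $t=0$, and $a$ is not a local
minimizer.
\end{proof}

\begin{remark}
Let $V$ be the range of the samples. Theorem 5.3 of \cite{ma09}
concerns the event that rounding moves some class count, sum, or
centered sum of squares by more than $\eps_1N$, $\eps_2N$, or
$\eps_3N$, respectively. It bounds the probability of this event by
\begin{align*}
2J\big(e^{-2\eps_1^2N}+e^{-2\eps_2^2N/V^2}+e^{-2\eps_3^2N/V^4}\big).
\end{align*}
Under the size constraint, Theorem \ref{thm_relax} makes the
probability zero for every $N$, even with $\eps_1=\eps_2=\eps_3=0$. It
also shows that solving the relaxation globally is the same task as
solving the integer problem. Theorem \ref{thm_main} carries out that
task.
\end{remark}

\begin{remark}
Exchanges preserve class sizes, and the proofs of Theorems
\ref{thm_gap} and \ref{thm_main} never use the form of $\eta$. They
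apply to the minimization of \eqref{eq_cost} with any cost on the
class sizes $k\geq m$. For instance, $\eta=0$ on these sizes gives the
classification likelihood with equal class weights.
\end{remark}

\section{Numerical Results}
\label{sec_num}

The numbers in this section come from closed formulas. We have not
implemented Algorithm \ref{alg_main}.

For the Gaussian sources in the four experiments of \cite{ma09},
formula \eqref{eq_kappa} gives $\kappa=29$, $10$, $19$ and $10.75$. In
the second experiment the two sources have the same mean, a case that
Theorem \ref{thm_main} covers like any other.

Next, take the four samples $-1,-b,b,1$ with $0<b<1$, and let $J=m=2$.
There are three schemes, of which the first two are nested.
\begin{center}
\begin{tabular}{lcc}
\hline
classes & $e^{F/N}$ & $G$ at $b=0.01$\\
\hline
$\{-1,1\},\{-b,b\}$ & $4b$ & $12.50$\\
$\{-1,-b\},\{b,1\}$ & $(1-b)^2$ & $0.51$\\
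$\{-1,b\},\{-b,1\}$ & $(1+b)^2$ & $0.49$\\
\hline
\end{tabular}
\end{center}
The second scheme is the only one whose classes are intervals. It is
also a strict local minimizer of (Relaxation). Indeed, both class
sizes are fixed at $2$, and the derivative of $k_i\ln v_i$ in $a_{ni}$
is $q_{\mu_i,v_i}(x_n)$. The two variances are equal, and each sample
is strictly closer to its own mean, so the derivative is positive in
every feasible direction. Thus interval methods and local solvers can
both lose the factor $(1-b)^2/(4b)$, which is unbounded as $b\to0$.

At $b=3-2\sqrt2$, the two nested schemes tie. Near this signal, the
difference of their costs is a smooth function of the four samples,
and its gradient is nonzero because its derivative in $b$ is nonzero.
For independent Gaussian samples, $\PP(\Gamma\leq\eps)$ is therefore
at least a positive constant times $\eps$ for small $\eps$. So the
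power of $\eps$ in Theorem \ref{thm_gap} cannot be improved.

\section{Conclusion}
\label{sec_concl}

The classification gain of a scalar signal can be maximized exactly,
in expected time polynomial in the number of samples, the number of
classes, and the dynamic range. This replaces an asymptotic guarantee
that relied on a global non-convex solver. The proof rests on the fact
that a near-optimal nested scheme is stably determined by its scores.
The result concerns the optimal gain, and makes no claim that the
optimal classes coincide with the true sources. The degree of our
polynomial is large. Reducing it to a practical level, and extending
the method to vector samples, remain open.

\end{document}
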